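\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\begin{document}

\title{Heavy-Tailed Document Lengths and the Computational Cost of Topic Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A topic model with $K$ topics and $W$ words has about $KW$ parameters. We ask whether it can be estimated in polynomial time from about $KW$ documents. Suppose that $K\le\sqrt W$, that document lengths are independent of content and have a power-law tail with index $\iota\le2$, and that each topic nearly fills a fraction of order $1/K$ of the documents. We give a polynomial-time algorithm that recovers the convex hull of the topics to any fixed $\ell_1$ accuracy from $KW^{1+o(1)}$ documents, for every topic matrix. For Latent Dirichlet Allocation (LDA) with known, fixed concentration and each topic separated from the convex hull of the others, a further step estimates every topic at the rate $\sqrt{KW/D}$ up to logarithmic factors, once the number $D$ of documents reaches this size. This rate is minimax when lengths have a finite mean. The index $2$ is critical. If $\iota>2$ and $K$ is a power of $W$, the same number of documents is still statistically sufficient. However, on a family of LDA models with one frequent background topic, statistics of degree $W^{1-\delta}$ then cannot tell $K$ topics from $K-1$. This is evidence, in the low-degree framework, that nearly exponential time is required.
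\end{abstract}

\section{Introduction}

Text collections mix many short documents with a few very long ones. Cirkovic and Wang \cite{cw} describe this by a regularly varying length distribution with tail index $\iota$, which they estimate to be $1.55$ in the twenty newsgroups corpus. They show that the word counts of the LDA model \cite{blei} inherit this tail, and they save computing time by estimating topics from the longest documents alone. Their theory fixes the vocabulary size $W$ and the number of topics $K$, and they leave open what happens when both grow with the number of documents $D$. In fixed dimension the heavy tail is a convenience, since ordinary moment estimators already run in polynomial time and converge at rate $D^{-1/2}$. We show that in growing dimension it affects what can be computed from a corpus of a given size.

Our main result is an algorithm that needs no anchor words, rank condition or separation of the topics. It assumes that lengths are independent of content, that each topic has its share of nearly pure documents, and that either $K\le\sqrt W$ or no word has probability above $W^{-1/2}$ in any topic. For $\iota\le2$ it recovers the convex hull of the topics in polynomial time from $KW^{1+o(1)}$ documents. For $\iota>2$ and $1\le s\le W$, it does so in time $D^{O(s)}$ from $KW^{1+o(1)}(W/s)^{\iota/2-1}$ documents. In LDA with known concentration and separated topics, a second step attains the error $\sqrt{KW/D}$ up to logarithms. We complement these results with a minimax lower bound and a lower bound for statistics of degree $s$. For $\iota>2$ the latter holds up to order
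\[
D= KW\min\{K,(W/s)^{\iota/2-1}\},
\]
so it matches the algorithm up to a factor $W^{o(1)}$ whenever the second term is the smaller one.

That about $KW$ words suffice statistically for constant accuracy in LDA, under separation conditions, was shown by Bhattacharyya and Kannan \cite{bk}. To our knowledge, no polynomial-time method was known to reach this size for growing $K$ without structural assumptions on the topics. The optimal estimators of \cite{bing,ke} use anchor words, and tensor methods \cite{anand} pay powers of $K$ and of a condition number. The algorithm of \cite{huang} is linear in $W$, but uses order $K^4W$ word pairs to estimate the co-occurrence matrix of $K$ equally frequent topics. The methods of \cite{rss,lrss} allow very general topics at a cost exponential in $K$. Rates without anchor words are obtained in \cite{nguyen,do,nguyenho} for fixed $K$ and $W$.

Uneven signal strength is known to help in other problems. Heavy-tailed degrees let iterative decoders approach capacity on the erasure channel \cite{luby}. Closest to our work, Xu, Wang and Eldar \cite{xu} show that sparse PCA can be solved efficiently at the optimal sample size when the squared loadings decay like $i^{-1/2}$ or faster, by growing the support from the largest coordinates. The $i$-th longest document has length of order $(D/i)^{1/\iota}$, so their exponent corresponds to ours. The new difficulty in a topic model is that there are many overlapping signals, of arbitrary shape, mixed within each document. We handle it with a recursion that makes short documents explain long ones, and whose errors add rather than multiply.

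Section \ref{sec:tm} gives the model and assumptions. The estimators and their guarantees appear in Section \ref{sec:est}, and the lower bounds and the resulting phase transition in Section \ref{sec:lower}. Section \ref{sec:conc} discusses what remains open. All proofs not given in the text are in Appendix \ref{sec:tech}.

\section{Topic Models}\label{sec:tm}

Let $K,W\ge2$ and $D\ge8$. The topics $\phi_1,\dots,\phi_K\in\Delta^{W-1}$ are the columns of $\Phi$, and $\mathcal P=\conv\{\phi_1,\dots,\phi_K\}$ is the topic polytope. Documents are independent and identically distributed. Document $d$ has a length $N_d\ge1$ and, independently, topic proportions $\theta_d\in\Delta^{K-1}$. Given these, its words $X_{d1},\dots,X_{dN_d}$ are independent draws from $p_d=\Phi\theta_d$. If only counts are recorded, we put the words in random order. We write $M=\E[p_d]$ and $\ell=\log D$, and let $N$ denote a generic length.

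We use three assumptions, in which $c_0,a>0$ and $\iota\ge2$ are constants.
\begin{itemize}
\item[(A1)] $\PP(N\ge n)\ge c_0n^{-\iota}$ for all integers $n\ge1$.
\item[(A2)] $\PP(\theta_{dk}\ge1-\eta)\ge(\eta/2)^a/(2K)$ for all $k$ and all $\eta\in(0,1/2]$.
\item[(A3)] Either $K\le\sqrt W$, or $\max_{k,w}\phi_{kw}\le W^{-1/2}$.
\end{itemize}
A regularly varying tail with index below $2$ satisfies (A1) with $\iota=2$. Assumption (A2) leaves the correlation between topics free. When $K\le\sqrt W$, assumption (A3) allows every topic matrix.

The LDA model takes $\theta_d\sim\text{Dirichlet}(\alpha_1,\dots,\alpha_K)$ with concentration $\alpha_0=\sum_k\alpha_k$. As in \cite{cw}, we treat $\alpha_0$ as fixed and known.

\begin{define}
For $\gamma\in(0,1]$, the class $\mathcal M_\gamma$ consists of the LDA models with concentration $\alpha_0$ that satisfy (A3) and, for every $k$,
\[
\alpha_k\ge\frac{\alpha_0}{2K},\qquad \|\phi_k-\psi\|_1\ge\gamma\quad\text{for all }\psi\in\conv\{\phi_j:j\ne k\}.
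\]
\end{define}

These models satisfy (A2) with $a=\alpha_0$ (Section \ref{sec:prelim}). The loss $\mathcal D(\hat\Phi,\Phi)$ is $\max_k\|\hat\phi_k-\phi_k\|_1$, minimized over relabelings. It is set to $2$ if the number of columns is wrong. The letters $c$ and $C$ denote positive constants that depend only on the fixed constants in the assumptions and may change from line to line. Running times count arithmetic operations.

\section{Estimation of the topics}\label{sec:est}

\subsection{Background on the approach}

Two samples of $Q$ and $n$ words from nearly uniform distributions share about $Qn/W$ words. A sample of $Q$ words can therefore be compared with a document of length $n$ once $Qn\gg W$, even though $Q$ may be far too small to estimate anything word by word. If $D\gg KW$ and $\iota\le2$, each topic has many more than $W/n^2$ nearly pure documents of length $n$, and together they hold many more than $W/n$ words. That is enough to compare them with documents shorter than $n$. We can thus start from one document of length about $\sqrt W$ and descend to the shortest documents, which hold enough words to estimate a topic. For $\iota>2$ this count fails at large $n$.

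For arbitrary topics, shared words must be weighted according to a distribution that is itself unknown. For a strictly positive probability vector $\pi$, write $\langle x,y\rangle_\pi=\sum_wx_wy_w/\pi_w$.

\begin{define}
A strictly positive probability vector $\pi$ is an \emph{$e$-fit} of $\mu\in\mathcal P$ if $\langle\phi_k,\mu\rangle_\pi\le1+e$ for every $k$.
\end{define}

This is an approximate form of the optimality condition for mixture likelihoods \cite{lindsay}. By linearity, an $e$-fit satisfies $\langle\psi,\mu\rangle_\pi\le1+e$ for every $\psi\in\mathcal P$. Taking $\psi=\mu$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
\|\pi-\mu\|_1^2\le\langle\mu,\mu\rangle_\pi-1\le e.
\end{equation}
The form $\langle\cdot,\cdot\rangle_\pi$ is symmetric, and this is what makes a recursion possible. If $\pi$ fits an average $\psi$ of short documents, then $\langle\psi,\mu\rangle_\pi\le1+e$ for our target $\mu$ as well. So the short documents, on average, do not expose $\pi$ as a bad fit of $\mu$. We reweight them repeatedly until no topic does.

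\subsection{Recovering the topic polytope}

Fix an accuracy $\varepsilon\in(0,1]$ and an integer $1\le s\le W$. Put
\begin{equation}\label{eq:Xi}
L=\varepsilon^{-1}\log D,\qquad \Xi=L\exp\bigl(\sqrt{\log W\log L}\bigr).
\end{equation}
Then $\Xi=W^{o(1)}$ when $D$ is polynomial in $W$ and $\varepsilon=W^{-o(1)}$. The algorithm uses the parameters
\begin{gather*}
T=\Bigl\lceil\sqrt{\tfrac{\log W}{\log L}}\Bigr\rceil,\quad \eta=\frac{\varepsilon^2}{1000T},\quad C_1=4^{a+1},\quad
A=\Bigl\lceil\frac{120C_1\ell}{\eta^3}\Bigr\rceil,\quad J=\Bigl\lceil\frac{4\ell}{\eta^4}\Bigr\rceil,\quad H=3J^{T+1},\\
\tau_t=(W/s)^{t/(2T)},\quad Q_t=\frac{AW}{\tau_t},\quad n_t=\lceil A\tau_t\rceil,\quad g_t=\Bigl\lceil\frac{W}{\tau_t\tau_{t-1}}\Bigr\rceil,
\end{gather*}
for $0\le t\le T$, with $g_t$ defined for $t\ge1$. Call document $d$ \emph{$k$-pure} if $\theta_{dk}\ge1-\eta$.

Split the corpus into equal batches numbered $0,\dots,T+1$. Let $\hat M$ be the empirical distribution of the first words of the documents in batch $0$, and put $\nu^*=(\hat M+\one/W)/2$. For $1\le t\le T$, let $\mathcal B_t$ be the set of documents in batch $t$ with at least $Hn_t$ words. Let $\mathcal U_t$ be the set of probability vectors on $\mathcal B_t$ whose entries are at most $1/g_t$.

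A \emph{source} is a probability vector $u$ on a set of documents, together with a block length $n$. Its mean is $\mu=\sum_du_dp_d\in\mathcal P$. A \emph{draw} from the source takes $n$ unused words from each document, forms their relative frequencies $\Omega_d$, and returns $\hat\mu=\sum_du_d\Omega_d$. The source has \emph{resolution} $Q$ if each word has weight $u_d/n\le1/Q$. Every $u\in\mathcal U_t$ with block length $n_t$ has resolution $Q_{t-1}$.

\begin{algorithm}[ht]
\caption{The recursive procedure $\textsc{Fit}_t$.}\label{alg:fit}
\begin{algorithmic}
\Require A source with resolution $Q_t$ and unknown mean $\mu$.
\Ensure A strictly positive probability vector.
\State Draw $\hat\mu_0$ from the source. If $t=0$, return $(1-\eta)\hat\mu_0+\eta\one/W$.
\State Set $\nu=(\hat\mu_0+\nu^*)/2$.
\For{$j=1$ to $J$}
\State 1. Let $u^j$ maximize $\frac{\eta^3}{2}\sum_{i<j}u^\top G^i-\sum_du_d\log u_d$ over $u\in\mathcal U_t$.
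\State 2. Run $\textsc{Fit}_{t-1}$ on the source $(u^j,n_t)$ to obtain $\tilde\psi_j$. Set $\pi_j=(1-\eta)\tilde\psi_j+\eta\nu$.
\State 3. Draw $\hat\mu_j$ from the input source. For each $d\in\mathcal B_t$, form $\Omega_d$ from $n_t$ unused words and set $G^j_d=\min\{\langle\Omega_d,\hat\mu_j\rangle_{\pi_j},1/\eta\}$.
\EndFor
\State Return $J^{-1}\sum_j\pi_j$.
\end{algorithmic}
\end{algorithm}

Step 1 is the method of capped exponential weights \cite{wk}. Its solution has the form $u^j_d=\min\{1/g_t,\,b\exp(\frac{\eta^3}2\sum_{i<j}G^i_d)\}$ for a normalizing constant $b$. Mixing $\hat\mu_0$ into $\nu$ controls frequent words, as in the flattening device of \cite{dk}.

\begin{lemma}\label{lem:fit}
Suppose that $H,W\le D$, that $\phi_{kw}\le4C_1\sqrt W\nu^*_w$ for all $k,w$, and that every $\mathcal B_t$ contains at least $g_t$ $k$-pure documents for every $k$. Fix a source in batch $T+1$ with resolution $Q_T$ and enough words for $J+1$ draws. Conditionally on batch $0$ and on all lengths and topic proportions, $\textsc{Fit}_T$ returns a $25(T+1)\eta$-fit of its mean with probability at least $1-D^{-6}$.
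\end{lemma}

A \emph{seed} is a set of $s$ documents in batch $T+1$, each with at least $Hn_T$ words. With equal weights and block length $n_T$, a seed has resolution $sn_T\ge Q_T$. We run $\textsc{Fit}_T$ on every seed and collect the outputs in a list $\mathcal L$. Each run starts again from the beginning of every document. Enumerating small subsets to trade time for data follows \cite{ding}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a constant $C$ such that if
\begin{equation}\label{eq:size}
D\ge\Xi^C\,KW\,(W/s)^{\iota/2-1},
\end{equation}
then $\mathcal L$ is computed in time $D^{O(s)}$, and with probability at least $1-D^{-2}$:
\begin{itemize}
\item[(a)] every topic is within $\ell_1$ distance $\varepsilon$ of a member of $\mathcal L$;
\item[(b)] every member of $\mathcal L$ is within $\ell_1$ distance $\varepsilon$ of $\mathcal P$.
\end{itemize}
In particular, $\conv\mathcal L$ is within Hausdorff distance $\varepsilon$ of $\mathcal P$.
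\end{theorem}

With $\iota=2$ and $s=1$ this is a polynomial-time algorithm using $\Xi^CKW$ documents. The algorithm does not need to know $K$, $c_0$ or $\iota$. Its analysis uses (A1) only for $n\le\Xi^C\sqrt W$, so a power law with a cutoff beyond that point is enough. Lemma \ref{lem:fit} and Theorem \ref{thm:main} are proved in Sections \ref{sec:fitproof} and \ref{sec:mainproof}.

\subsection{Estimating individual topics}

When the topics are separated, they can be picked out of the list. The following lemma is the robust loner argument of \cite{agkm}. We prove it in Section \ref{sec:pruneproof} for completeness.

\begin{lemma}\label{lem:prune}
Let each topic be at $\ell_1$ distance at least $\gamma\in(0,1]$ from the convex hull of the others. Let $\mathcal L$ satisfy (a) and (b) of Theorem \ref{thm:main} with $\varepsilon\le\gamma^2/100$. Then linear programming finds, in time polynomial in $|\mathcal L|$ and $W$, exactly $K$ members $\tilde\phi_1,\dots,\tilde\phi_K$ of $\mathcal L$ with $\mathcal D(\tilde\Phi,\Phi)\le11\varepsilon/\gamma$.
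\end{lemma}

Nearly pure documents are not exactly pure, and shrinking this bias through $\varepsilon$ alone would waste data. In LDA it can be removed by a moment identity. Fix $h\in\mathbb R^W$, and put $x_j=h^\top\phi_j$ and $Y=h^\top p_d$. For small $z$, the Dirichlet mean identity \cite{cr} states that
\begin{equation}\label{eq:F}
F(z):=\E(1-zY)^{-\alpha_0}=\prod_j(1-zx_j)^{-\alpha_j}.
\end{equation}
Weighting the Dirichlet density by $\alpha_0\theta_j/\alpha_j$ raises $\alpha_j$ by one. Hence $V(z):=\alpha_0\E[p_d(1-zY)^{-\alpha_0-1}]$ satisfies
\begin{equation}\label{eq:U}
U(z):=\frac{V(z)}{F(z)}=\sum_{i\ge0}z^i\sum_j\alpha_jx_j^i\phi_j .
\end{equation}
The coefficient of $z^2$ is a contraction of the third-order tensor used in \cite{anand,cw}; see \cite{do} for higher orders. If $x_k$ exceeds every other $x_j$ by a fixed margin, a coefficient of logarithmic order isolates $\phi_k$. Writing $(\alpha_0)_i$ for the rising factorial, the coefficients of $F$ and $V$ are
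\begin{equation}\label{eq:coef}
F_i=\frac{(\alpha_0)_i}{i!}\E[Y^i],\qquad V_i=\frac{(\alpha_0)_{i+1}}{i!}\E[p_dY^i].
\end{equation}

\begin{algorithm}[ht]
\caption{Estimation of the topic matrix in LDA.}\label{alg:lda}
\begin{algorithmic}
\Require The corpus, $\alpha_0$, $\gamma$ and $s$.
\Ensure An estimate $\hat\Phi$.
\State 1. Compute $\mathcal L$ from the first half of the corpus with $\varepsilon=\gamma^2/100$, and obtain $\tilde\Phi$ from Lemma \ref{lem:prune}.
\State 2. Set $r=\lceil32\ell/\gamma\rceil$ and $n=\lceil4r/\gamma\rceil$. Divide the documents of the second half that have more than $rn$ words into $\lceil80\ell\rceil$ equal groups.
\For{each column $\tilde\phi_k$}
\State 3. Choose $h\in[0,1]^W$ to maximize $\min_{j\ne k}h^\top(\tilde\phi_k-\tilde\phi_j)$.
\State 4. In each document, let $\hat Y_i$ be the product of the averages of $h$ over its first $i$ blocks of $n$ words, for $0\le i\le r$. Let $\hat p$ be the indicator vector of word number $rn+1$.
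\State 5. In each group, form $\hat F$ and $\hat V$ from \eqref{eq:coef} using the averages of $\hat Y_i$ and $\hat p\hat Y_i$. Normalize the positive part of the coefficient of $z^r$ in $\hat V/\hat F$ to sum to one.
\State 6. Among these group estimates, let $\hat\phi_k$ be the center of the smallest $\ell_1$ ball that contains more than half of them.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Assume (A1), and define $L$ and $\Xi$ by \eqref{eq:Xi} with $\gamma$ in place of $\varepsilon$. There is a constant $C$ such that, under \eqref{eq:size}, Algorithm \ref{alg:lda} runs in time $D^{O(s)}$, and for every model in $\mathcal M_\gamma$,
\[
\mathcal D(\hat\Phi,\Phi)\le\Bigl(\frac{\log D}{\gamma}\Bigr)^C\sqrt{\frac{KW}{D}}
\]
with probability at least $1-1/D$.
\end{theorem}

The proof is in Section \ref{sec:rateproof}. The topics may be linearly dependent, and the number of topics is recovered along the way.

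\section{Lower bounds}\label{sec:lower}

In this section $W$ is even and larger than an absolute constant, and $2\le K\le W$. Both bounds use the same family of models. Let $\mathcal S=\{(\sigma,-\sigma):\sigma\in\{\pm1\}^{W/2}\}$ and $\rho(v,v')=v^\top v'/W$. By Hoeffding's inequality we may fix $v_0,v_3,\dots,v_K\in\mathcal S$ with all pairwise $|\rho|\le0.01$. For $v\in\mathcal S$ put
\begin{equation}\label{eq:hard}
W\phi_1=\one+\frac v2,\qquad W\phi_2=\one-\frac{v}{2(K+1)},\qquad W\phi_j=\one+\frac{v_0+v_j}2\quad(j\ge3).
\end{equation}
Take $\alpha_j=\alpha_0/(2K)$ for $j\ne2$ and $\alpha_2=\alpha_0(K+1)/(2K)$. Thus topic $2$ is a background topic that supplies about half of the words. For all but an exponentially small fraction of the vectors $v$, this model lies in $\mathcal M_{1/5}$ (Section \ref{sec:minimaxproof}).

\subsection{The statistical limit}

\begin{theorem}\label{thm:minimax}
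Let $\gamma\le1/5$. Suppose an estimator reads only the words of a set of documents selected by their lengths, and let $\bar N$ be the expected number of words in that set. Then
\[
\sup_{\mathcal M_\gamma}\E\,\mathcal D(\hat\Phi,\Phi)\ge c\min\Bigl\{1,\sqrt{KW/\bar N}\Bigr\}.
\]
\end{theorem}

This is a standard application of Fano's lemma, given in Section \ref{sec:minimaxproof}. For the whole corpus $\bar N=D\,\E N$, so the rate in Theorem \ref{thm:rate} is optimal up to logarithms when $\E N<\infty$.

The bound also shows the cost of keeping only the $k_D$ longest documents. If $\PP(N>n)\le Cn^{-\iota}$ with $\iota>1$, then for $n=(D/k_D)^{1/\iota}$,
\[
\bar N\le k_Dn+D\,\E[N;N>n]\le CD(k_D/D)^{1-1/\iota}.
\]
Any estimator of that kind therefore loses a power of $D/k_D$.

\subsection{The computational limit}

Let $\PP$ be the law of the corpus under \eqref{eq:hard} with $v$ uniform on $\mathcal S$. Let $\QQ$ be its law when $v$ is replaced by $0$. Under $\QQ$ the first two topics coincide, so it is an LDA model with $K-1$ topics. An estimator with loss at most $1/8$ on $\mathcal M_{1/5}$ yields an efficient test between $\PP$ and $\QQ$, using $O(K^2\log W)$ further documents of length at least two (Section \ref{sec:ldproof}). Hardness of this test therefore implies hardness of estimation.

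\begin{define}
A statistic has \emph{degree} at most $s$ if it is a sum of terms, each of which depends only on the lengths $N_1,\dots,N_D$ and on the words of at most $s$ documents.
\end{define}

This is the notion of degree in \cite{brennan,kunisky}, with all lengths given for free. It covers every polynomial of degree $s$ in empirical moment tensors of any order, with documents selected or weighted by length in any way. Failure of such statistics is commonly taken as evidence that time roughly exponential in $s$ is needed \cite{wein}. It is not a proof of that, and the heuristic has counterexamples \cite{buhai}.

\begin{theorem}\label{thm:ld}
For any length distribution with $\E N^2<\infty$ and any $s\ge1$, put
\[
\vartheta=\frac{D}{KW}\Bigl(\frac{\E N^2}{K}+\E\bigl[N^2;N>\sqrt{W/s}\bigr]\Bigr).
\]
There are absolute constants $c,C$ such that if $\vartheta\le c$, then every statistic $f$ of degree at most $s$ with finite variances satisfies
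\[
|\E_\PP f-\E_\QQ f|\le C\vartheta^{1/4}\,(\sd_\PP f+\sd_\QQ f).
\]
\end{theorem}

The proof, in Section \ref{sec:ldproof}, uses the conditioning technique of \cite{bandeira}. We say that degree $s$ \emph{fails} when $\vartheta\to0$. For any fixed length distribution of finite variance, including a Poisson-type law as in \cite{blei}, degree $s=o(W)$ fails when $D=O(KW)$ and $K\to\infty$. If $\PP(N>n)\le Cn^{-\iota}$ with $\iota>2$, then
\begin{equation}\label{eq:theta}
\vartheta\le C\frac{D}{KW}\Bigl(\frac1K+\Bigl(\frac sW\Bigr)^{\iota/2-1}\Bigr).
\end{equation}
The theorem also applies to a heavy-tailed corpus whose documents are cut to $W^{o(1)}$ words. Degree $W^{1-\delta}$ then fails for $D\le K^2W^{1-\delta}$, for any fixed $\delta>0$. Thus the short documents are needed for accuracy, and the long ones are needed for low-degree computation.

\subsection{The phase transition}

\begin{corollary}\label{cor:phase}
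Let the lengths be regularly varying with tail index $\iota>1$. Fix $\gamma\le1/5$, $\kappa\in(0,1/2]$ and $\beta>-1$. Put $K=\lfloor W^\kappa\rfloor$ and $D=\lfloor KW^{1+\beta}\rfloor$, and let $W\to\infty$ through even values.
\begin{itemize}
\item[(a)] The minimax risk over $\mathcal M_\gamma$ is bounded away from zero if $\beta<0$, and equals $W^{-\beta/2+o(1)}$ if $\beta>0$.
\item[(b)] If $\iota\le2$, this rate is attained in polynomial time for every $\beta>0$.
\item[(c)] If $\iota>2$ and $\xi\in[0,1)$, this rate is attained in time $\exp(W^{\xi+o(1)})$ when $\beta>(1-\xi)(\iota/2-1)$. Degree $W^\xi$ fails when $\beta<\min\{\kappa,(1-\xi)(\iota/2-1)\}$.
\end{itemize}
\end{corollary}

\begin{proof}
For every $\delta>0$, regular variation gives $cn^{-\iota-\delta}\le\PP(N\ge n)\le Cn^{-\iota+\delta}$. Hence (A1) holds with exponent $\max(\iota,2)+\delta$, and \eqref{eq:theta} holds with exponent $\iota-\delta$ if this exceeds $2$. Apply Theorem \ref{thm:rate} with $s=W$ for (a), with $s=1$ for (b) and with $s=\lfloor W^\xi\rfloor$ for (c), taking $\delta$ small. The lower bounds follow from Theorems \ref{thm:minimax} and \ref{thm:ld}.
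\end{proof}

At corpus size $KW^{1+o(1)}$, polynomial time suffices for $\iota\le2$, while degree $W^\xi$ fails for every $\xi<1$ as soon as $\iota>2$.

\section{Conclusion}\label{sec:conc}

Under (A2) and (A3), document lengths with tail index at most $2$ allow the topic polytope to be recovered in polynomial time from a nearly optimal number of documents. For lighter power-law tails we have given low-degree evidence that this is impossible.

The results are asymptotic, and we report no experiments. The tail index estimated in \cite{cw} is on the favorable side of the threshold. However, the factor $\Xi^C$ is large, and our guarantees do not cover a corpus of that size. Reducing $\Xi$ to a power of $\log D$ and removing (A3) are open. Our hard instances contain a frequent background topic, and we have not proved a computational lower bound for the symmetric Dirichlet law. Finally, the two exponents in Corollary \ref{cor:phase}(c) agree only when $\kappa\ge(1-\xi)(\iota/2-1)$. For smaller $\kappa$ the lower bound stops at $K^2W$, the scale at which we expect spectral methods to take over.

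\appendix
\section{Supporting technical results}\label{sec:tech}

\subsection{Preliminaries}\label{sec:prelim}

If $Z$ is a sum of independent variables in $[0,b]$ and $0<\eta\le1/2$, Bernstein's inequality shows that with probability at least $1-2D^{-10}$,
\begin{equation}\label{eq:B}
|Z-\E Z|\le\eta\,\E Z+10b\ell/\eta.
\end{equation}

We also use the regret bound for regularized leaders \cite[Theorem 2.11]{ss}. Let $\mathcal U$ be a closed convex set of probability vectors on at most $D$ points, and let $G^1,\dots,G^J$ be any vectors with entries in $[0,\Lambda]$. If $u^j$ maximizes $\lambda\sum_{i<j}u^\top G^i-\sum_du_d\log u_d$ over $\mathcal U$, then $\sum_j(u-u^j)^\top G^j\le\ell/\lambda+\lambda J\Lambda^2$ for every $u\in\mathcal U$. In Algorithm \ref{alg:fit} we have $\lambda=\eta^3/2$ and $\Lambda=1/\eta$, so
\begin{equation}\label{eq:regret}
\frac1J\sum_j(u-u^j)^\top G^j\le\eta\qquad\text{for all }u\in\mathcal U_t.
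\end{equation}

Finally we check (A2) for LDA. Put $b=\alpha_0-\alpha_k$, so that $1-\theta_{dk}\sim\text{Beta}(b,\alpha_k)$. For $\eta\le1/2$,
\[
\PP(\theta_{dk}\ge1-\eta)\ge\frac{\alpha_k\Gamma(\alpha_0)}{\Gamma(\alpha_k+1)\Gamma(b+1)}\,2^{-\alpha_0}\eta^b\ge\frac{\alpha_k}{\alpha_0}\Bigl(\frac\eta2\Bigr)^{\alpha_0},
\]
because $\Gamma(\alpha_k+1)\Gamma(b+1)\le\Gamma(\alpha_0+1)$ by log-convexity.

\subsection{Proof of Lemma \ref{lem:fit}}\label{sec:fitproof}

There are $J^{T-t}$ calls to $\textsc{Fit}_t$. Each takes $J$ blocks from every document of $\mathcal B_t$ in Step 3, and at most $J(J+1)$ blocks through its recursive calls. A document of $\mathcal B_t$ thus supplies at most $H$ blocks, and no document runs out of words.

Under the conditioning, unused words are independent of everything computed so far. Each use of \eqref{eq:B} below therefore fails with conditional probability at most $2D^{-10}$. There are fewer than $D^3$ uses, so all succeed with probability at least $1-D^{-6}$. We work on that event and show by induction that every call to $\textsc{Fit}_t$ returns an $e_t$-fit, where $e_t=25(t+1)\eta\le1/20$.

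By \eqref{eq:B}, every draw from a source of resolution $Q_t$ satisfies
\begin{equation}\label{eq:draw}
|\hat\mu_w-\mu_w|\le\eta\mu_w+\eta\tau_t/W\qquad\text{for all }w.
\end{equation}
For $t=0$ we have $\tau_0=1$, so the output is at least $(1-\eta)^2\mu$ entrywise. It is therefore a $3\eta$-fit. Now let $t\ge1$.

\emph{The scores are accurate.} We have $\pi_j\ge\eta\nu$, $\nu\ge\nu^*/2\ge\one/(4W)$ and $\nu\ge\hat\mu_0/2$. Applying \eqref{eq:draw} to $\hat\mu_0$ and $\hat\mu_j$ gives $\hat\mu_{jw}\le4\hat\mu_{0w}+\tau_t/W\le12\tau_t\nu_w$. Together with the hypothesis on $\nu^*$, this yields
\[
\frac{p_{dw}}{\pi_{jw}}\le\frac{8C_1\sqrt W}{\eta},\qquad\frac{\hat\mu_{jw}}{\pi_{jw}}\le\frac{12\tau_t}{\eta}.
\]
Put $y_{dj}=\langle p_d,\mu\rangle_{\pi_j}$ and $Z_{dj}=\langle p_d,\hat\mu_j\rangle_{\pi_j}$. Since $Q_t\ge A\sqrt W$, the variable $Z_{dj}$ is a sum of independent terms in $[0,8C_1/(\eta A)]$ with mean $y_{dj}$. Given $\hat\mu_j$, the score $\langle\Omega_d,\hat\mu_j\rangle_{\pi_j}$ is a sum of independent terms in $[0,12/(\eta A)]$ with mean $Z_{dj}$. In both cases the last term of \eqref{eq:B} is at most $\eta$. Hence, for all $d\in\mathcal B_t$ and all $j$,
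\begin{equation}\label{eq:score}
(1-\eta)^2y_{dj}-2\eta\le\langle\Omega_d,\hat\mu_j\rangle_{\pi_j}\le(1+\eta)^2y_{dj}+3\eta.
\end{equation}

\emph{The weighted average score is small.} Let $\psi_j=\sum_du^j_dp_d$. By induction $\tilde\psi_j$ is an $e_{t-1}$-fit of $\psi_j$. Since $\mu\in\mathcal P$ and $\pi_j\ge(1-\eta)\tilde\psi_j$,
\[
\sum_du^j_dy_{dj}=\langle\mu,\psi_j\rangle_{\pi_j}\le\frac{1+e_{t-1}}{1-\eta}.
\]
By \eqref{eq:score}, $(u^j)^\top G^j\le(1+\eta)^2(1+e_{t-1})/(1-\eta)+3\eta$.

\emph{Every topic has a small score.} Fix $k$ and put $x_j=\langle\phi_k,\mu\rangle_{\pi_j}$. A $k$-pure document has $p_d\ge(1-\eta)\phi_k$ entrywise. So \eqref{eq:score} gives
\[
G^j_d\ge(1-\eta)^3\min\{x_j,1/\eta\}-2\eta.
\]
The uniform distribution on $g_t$ such documents lies in $\mathcal U_t$. Using it in \eqref{eq:regret}, and recalling that $\eta\le10^{-3}$, we find
\begin{equation}\label{eq:avg}
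\frac1J\sum_j\min\{x_j,1/\eta\}\le1+e_{t-1}+16\eta\le2.
\end{equation}

\emph{Averaging removes the truncation.} Let $\mathcal J=\{j:x_j<1/\eta\}$. By \eqref{eq:avg}, $|\mathcal J|\ge(1-2\eta)J$. The output $\pi=J^{-1}\sum_j\pi_j$ satisfies $1/\pi_w\le J|\mathcal J|^{-2}\sum_{j\in\mathcal J}1/\pi_{jw}$, by the inequality between arithmetic and harmonic means. Therefore
\[
\langle\phi_k,\mu\rangle_\pi\le\frac{J^2}{|\mathcal J|^2}\cdot\frac1J\sum_{j\in\mathcal J}x_j\le\frac{1+e_{t-1}+16\eta}{(1-2\eta)^2}\le1+e_t.
\]
This completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

The choice of $T$ gives $L^T\le\Xi$ and $\tau_t/\tau_{t-1}\le W^{1/(2T)}\le\Xi$. The quantities $T$, $1/\eta$, $A$ and $J$ are bounded by fixed powers of $L$, so $H$ is bounded by a fixed power of $\Xi$. For large $C$, \eqref{eq:size} then gives $H,K,W\le D$. There are at most $D^s$ seeds, and each run takes time polynomial in $D$. This proves the bound on the running time.

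We next verify the hypotheses of Lemma \ref{lem:fit}. Assumption (A2) with $\eta=1/2$ gives $\E\theta_{dk}\ge1/(C_1K)$, so $\phi_{kw}\le C_1KM_w$. Either alternative in (A3) now gives
\[
\phi_{kw}\le C_1\sqrt W(M_w+1/W).
\]
Batch $0$ has at least $40W\ell$ documents. By \eqref{eq:B} with $\eta=1/2$, we have $M_w\le2\hat M_w+1/W$ for all $w$. Hence $\phi_{kw}\le4C_1\sqrt W\nu^*_w$.

By (A1), (A2) and independence, the number of $k$-pure documents with at least $Hn_t$ words in a batch is binomial with mean at least
\[
\Bigl\lfloor\frac D{T+2}\Bigr\rfloor\frac{c_0(\eta/2)^a}{2K(Hn_t)^{\iota}}\ge\Xi^{-C'}\frac{D}{K\tau_t^\iota}\ge\Xi^{C-C'}\frac{W}{\tau_t^2}.
\]
Here $C'$ does not depend on $C$, and we used $\tau_t^{\iota-2}\le(W/s)^{\iota/2-1}$. Since $W/\tau_t^2\ge1$ and $g_t\le2\Xi W/\tau_t^2$, this mean exceeds $2g_t+40\ell$ for large $C$. By \eqref{eq:B}, every $\mathcal B_t$ contains $g_t$ $k$-pure documents for every $k$. In the same way, batch $T+1$ contains $g_T\ge s$ $k$-pure documents with at least $Hn_T$ words. All the events so far hold together with probability at least $1-D^{-5}$.

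For each $k$, fix one seed made of $k$-pure documents. The choice depends only on lengths and topic proportions, and the mean of the seed is within $2\eta$ of $\phi_k$. By Lemma \ref{lem:fit} and \eqref{eq:chi}, its output is within $\sqrt{25(T+1)\eta}+2\eta\le\varepsilon$ of $\phi_k$. A union bound over $k$ proves (a).

Part (b) concerns all seeds. A draw $\hat\mu$ made by $\textsc{Fit}_0$ has resolution $Q_0=AW$. Conditionally on the earlier steps of its run,
\[
\E\|\hat\mu-\mu\|_1\le\sum_w\sqrt{\mu_w/Q_0}\le A^{-1/2}\le\eta.
\]
By the bounded differences inequality, $\|\hat\mu-\mu\|_1>2\eta$ with probability at most $\exp(-Q_0\eta^2/2)\le D^{-60W}$. There are at most $D^sJ^T\le D^{W+1}$ such draws over all runs, so with probability at least $1-D^{-5}$ none of them deviates. Every output of $\textsc{Fit}_0$ is then within $4\eta$ of $\mathcal P$. Each further level averages outputs of the level below and moves them by at most $2\eta$. Since $\mathcal P$ is convex, every member of $\mathcal L$ is within $(2T+4)\eta\le\varepsilon$ of $\mathcal P$. \qed

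\subsection{Proof of Lemma \ref{lem:prune}}\label{sec:pruneproof}

All distances are in $\ell_1$. For $\theta\in\Delta^{K-1}$ we have $\gamma(1-\theta_k)\le\|\Phi\theta-\phi_k\|_1\le2(1-\theta_k)$. Put $R=10\varepsilon/\gamma$. Call $y\in\mathcal L$ \emph{exposed} if its distance from $\conv\{y'\in\mathcal L:\|y'-y\|_1>R\}$ exceeds $2\varepsilon$. This is decided by a linear program.

For each $k$, choose $y_k\in\mathcal L$ within $\varepsilon$ of $\phi_k$. A member farther than $R$ from $y_k$ is within $\varepsilon$ of some $\Phi\theta$ with $2(1-\theta_k)>R-2\varepsilon$. The same holds for convex combinations of such members. Their distance from $y_k$ therefore exceeds $\gamma(R-2\varepsilon)/2-2\varepsilon\ge2\varepsilon$, and $y_k$ is exposed.

Conversely, every member of $\mathcal L$ is within $2\varepsilon$ of $\conv\{y_1,\dots,y_K\}$. An exposed member must thus be within $R$ of some $y_k$, and so within $11\varepsilon/\gamma\le\gamma/8$ of $\phi_k$. Two exposed members are at most $\gamma/4$ apart if they belong to the same topic, and at least $3\gamma/4$ apart otherwise. Keep one from each cluster. \qed

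\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:rateproof}

Replacing $\gamma$ by $\gamma^2/100$ changes $\Xi$ by at most a fixed power. By Theorem \ref{thm:main} and Lemma \ref{lem:prune}, $\mathcal D(\tilde\Phi,\Phi)\le\gamma/8$ with probability at least $1-C D^{-2}$. We condition on this event. By (A1) and \eqref{eq:B}, each group in Step 2 has $m\ge DL^{-C'}$ documents with probability at least $1-2D^{-10}$, and we condition on the lengths as well.

Fix $k$. By the minimax theorem, the program in Step 3 with the true topics has value at least $\gamma/2$. Replacing $\Phi$ by $\tilde\Phi$ changes its objective by at most $\gamma/8$. The computed $h$ therefore satisfies $h^\top(\phi_k-\phi_j)\ge\gamma/4$ for all $j\ne k$. Multiplying $h$ by a positive constant does not change the estimates in Step 5. For the analysis we may thus assume
\[
x_k=1,\qquad0\le x_j\le1-\gamma/4\quad(j\ne k),\qquad0\le h\le4/\gamma.
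\]

Put $q=1-\gamma/16$, $b=\alpha_k/\alpha_0$ and $\omega_i=\max\{\sqrt b,q^i\}$. Then $\omega_0=1$ and $\omega_i\omega_j\le\omega_{i+j}$. For scalar or vector power series modulo $z^{r+1}$, define
\[
\|P\|_\omega=\sum_{i=0}^r\|P_i\|_1/\omega_i.
\]
This norm is submultiplicative. Since $\sum_j\alpha_jx_j^i\le2\alpha_0\omega_i$, equations \eqref{eq:F} and \eqref{eq:U} give
\[
\|U\|_\omega\le2\alpha_0(r+1),\qquad\|\log F\|_\omega\le2\alpha_0\sum_{i=1}^r\frac1i,\qquad\|1/F\|_\omega\le(er)^{2\alpha_0}.
\]

We have $0\le Y\le1$, with $Y\le1-\gamma/8\le q^2$ when $\theta_{dk}\le1/2$. Also $\PP(\theta_{dk}>1/2)\le2b$. Hence $\E Y^i\le3\omega_i^2$. Given $\theta_d$, the block averages of $h$ are independent, with mean $Y$ and second moment at most $Y^2+4Y/(\gamma n)\le(1+1/r)Y$. It follows that $\hat Y_i$ and $\hat p\hat Y_i$ are unbiased for the expectations in \eqref{eq:coef}, and that $\E\hat Y_i^2\le9\omega_i^2$.

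The group average of $\hat Y_i$ thus has expected error at most $3\omega_i/\sqrt m$. The group average of $\hat p\hat Y_i$ has expected $\ell_1$ error at most
\[
\sum_w\sqrt{\E[\hat p_w\hat Y_i^2]/m}\le3\omega_i\sqrt{W/m}.
\]
The factors in \eqref{eq:coef} are at most $(1+\alpha_0)(er)^{\alpha_0}$. By Markov's inequality, with probability at least $3/4$,
\[
\|\hat F-F\|_\omega+\|\hat V-V\|_\omega\le r^{C'}\sqrt{W/m}.
\]
For large $C$ in \eqref{eq:size}, this makes $\|1/F\|_\omega\|\hat F-F\|_\omega\le1/2$, and so $\|1/\hat F\|_\omega\le2\|1/F\|_\omega$. The series $\hat U=\hat V/\hat F$ satisfies
\[
\hat U-U=\hat F^{-1}\bigl[(\hat V-V)-(\hat F-F)U\bigr].
\]
Therefore $\|\hat U-U\|_\omega\le r^{C''}\sqrt{W/m}$. Since $q^r\le D^{-2}$, we have $\omega_r=\sqrt b$ and $\|U_r-\alpha_k\phi_k\|_1\le\alpha_0D^{-2}$. Using $b\ge1/(2K)$, we obtain
\[
\|\hat U_r/\alpha_k-\phi_k\|_1\le\frac{r^{C''}}{\alpha_0}\sqrt{\frac{2KW}{m}}+\frac{2K}{D^2}.
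\]
Taking the positive part and normalizing at most doubles this error. Call the doubled bound $\delta$.

By Hoeffding's inequality, with probability at least $1-D^{-10}$ more than half of the group estimates are within $\delta$ of $\phi_k$. The ball in Step 6 then has radius at most $2\delta$ and contains one of these, so $\|\hat\phi_k-\phi_k\|_1\le3\delta$. A union bound over $k$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{sec:minimaxproof}

Suppose $|\rho(v,v_j)|\le0.01$ for $j=0,3,\dots,K$. This holds for all but a fraction $2Ke^{-W/40000}$ of $\mathcal S$. In \eqref{eq:hard}, use the test vector $h=v$ for $k=1$, $h=-(v+v_0)/2$ for $k=2$, and $h=v_k$ for $k\ge3$. In each case $\|h\|_\infty\le1$, and direct calculation gives $h^\top(\phi_k-\phi_j)\ge0.24$ for all $j\ne k$. All topic entries are at most $2/W$, so (A3) holds. The model therefore lies in $\mathcal M_{1/5}$. It stays there if $\phi_1$ is replaced by $\phi_1^\sigma=\phi_1+\delta\sigma/W$ with $\sigma\in\mathcal S$ and $\delta\le0.04$.

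The Varshamov--Gilbert lemma \cite{tsy} provides $e^{W/24}$ vectors $\sigma\in\mathcal S$ at pairwise $\ell_1$ distance at least $W/4$. The corresponding topic matrices are at distance at least $\delta/4$ in the loss $\mathcal D$. The Kullback--Leibler divergence between two of the $\phi_1^\sigma$ is at most $(2\delta)^2/0.46\le9\delta^2$. Reveal the lengths and the topic of every word; their law does not depend on $\sigma$. The estimator reads $\bar N/(2K)$ words of topic $1$ in expectation. The divergence between any two hypotheses is thus at most $9\delta^2\bar N/(2K)$. Fano's lemma with $\delta=c\min\{1,\sqrt{KW/\bar N}\}$ gives the result. \qed

\subsection{Proof of Theorem \ref{thm:ld}}\label{sec:ldproof}

\emph{Reduction to two topics.} The vector $(\theta_{d1}+\theta_{d2},\theta_{d3},\dots,\theta_{dK})$ is independent of $\zeta_d=\theta_{d1}/(\theta_{d1}+\theta_{d2})\sim\text{Beta}(\alpha_1,\alpha_2)$. We may therefore generate document $d$ from $\zeta_d\phi_1+(1-\zeta_d)\phi_2$, and then replace each word by a draw from $\phi_j$ with probability $\theta_{dj}$, for $j\ge3$. This replacement acts independently on each document and is the same under $\PP$ and $\QQ$. Averaging $f$ over it preserves the degree bound and both means, and does not increase either variance.

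So we may assume that under $\QQ$ all words are uniform, and that under $\PP$ document $d$ is drawn from $(\one+y_dv)/W$, where
\[
y_d=\frac{(K+2)\zeta_d-1}{2(K+1)},\qquad\E y_d=0,\qquad|y_d|\le\frac12,\qquad\E y_d^2=\frac1{4(K+1)(1+\alpha_1+\alpha_2)}\le\frac1K.
\]

\emph{A modified likelihood ratio.} Call a document long if $N_d>n_*:=\sqrt{W/s}$, and short otherwise. Put $\delta=\sqrt\vartheta$, and let $\mathcal E$ be the event
\[
K^{-2}\sum_dN_d^2+\sum_{d\text{ long}}N_d^2y_d^4\le\delta W.
\]
The left side has mean at most $\vartheta W$, so $\PP(\mathcal E^c)\le\delta$. With $\Lambda_d=\prod_{i\le N_d}(1+y_dv_{X_{di}})$, define
\[
\Lambda=\E_{v,y}\Bigl[1_{\mathcal E}\prod_{d\text{ long}}\Lambda_d\sum_{S}\prod_{d\in S}(\Lambda_d-1)\Bigr].
\]
Here the lengths and words are held fixed, and $S$ ranges over sets of at most $s$ short documents. If all sets of short documents were allowed, $\Lambda$ would be the density of $\PP(\cdot\cap\mathcal E)$ with respect to $\QQ$. Each omitted set contains a document whose words do not enter a given term of $f$, and $\Lambda_d-1$ has mean zero under $\QQ$. Hence
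\begin{equation}\label{eq:proj}
\E_\PP[f1_{\mathcal E}]=\E_\QQ[f\Lambda],\qquad\E_\QQ\Lambda=\PP(\mathcal E).
\end{equation}

Let $(v',y')$ be an independent copy of $(v,y)$, and let $\mathcal E'$ be the corresponding event for the same lengths. Put $\rho=\rho(v,v')$ and $z=W\rho^2$. Given the lengths and latent variables, $\E_\QQ[\Lambda_d\Lambda_d']=(1+\rho y_dy_d')^{N_d}$. The event $\mathcal E$ does not involve $y_d$ for short documents. It follows that $\E_\QQ\Lambda^2=\E[R_1R_2]$, where, with expectations over $y,y'$ only,
\[
R_1=\E\Bigl[1_{\mathcal E\cap\mathcal E'}\prod_{d\text{ long}}(1+\rho y_dy_d')^{N_d}\Bigr],\qquad
R_2=\sum_S\prod_{d\in S}\chi_d,\qquad\chi_d=\E(1+\rho y_dy'_d)^{N_d}-1.
\]
We may assume $K^{-2}\sum_dN_d^2\le\delta W$, since otherwise $R_1=0$.

\emph{Long documents.} Put $x_d=\rho N_dy_dy_d'$. For every real $x$ we have $e^{x-x^2/4}\le e^{\min(x,1)}\le1+x+x^2$. Thus
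\[
\prod_{d\text{ long}}(1+\rho y_dy_d')^{N_d}\le\exp\Bigl(\frac14\sum_{d\text{ long}}x_d^2\Bigr)\prod_{d\text{ long}}(1+x_d+x_d^2).
\]
On $\mathcal E\cap\mathcal E'$, the Cauchy--Schwarz inequality gives $\sum_{d\text{ long}}x_d^2\le\delta z$. The remaining factors are positive, so we may now drop the indicator. They are independent, with $\E x_d=0$ and $\E x_d^2\le\rho^2N_d^2/K^2$. Hence $0\le R_1\le e^{2\delta z}$.

\emph{Short documents.} Since $\E y_d=0$ and $|\E y_d^j|\le1/K$ for $j\ge2$,
\[
|\chi_d|=\Bigl|\sum_{j\ge2}\binom{N_d}j\rho^j(\E y_d^j)^2\Bigr|\le K^{-2}N_d^2\rho^2e^{n_*|\rho|}.
\]
So $\sum_{d\text{ short}}|\chi_d|\le\delta ze^{n_*|\rho|}$. For $t\le s$ we have $tn_*|\rho|\le\sqrt{tz}\le2t+z/8$. Therefore
\[
|R_2|\le1+\sum_{t=1}^s\frac{(\delta z)^te^{tn_*|\rho|}}{t!}\le1+e^{z/8}(e^{8\delta z}-1).
\]

\emph{Conclusion.} For $\delta\le1/160$, the two bounds give
\[
R_1R_2\le1+e^{z/8}(e^{10\delta z}-1)\le1+10\delta ze^{3z/16}.
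\]
The variable $\rho$ is an average of $W/2$ independent signs, so $\PP(z>x)\le2e^{-x/4}$. Hence $\E_\QQ\Lambda^2\le1+C\delta$, and $\sd_\QQ\Lambda\le C\sqrt\delta$ by \eqref{eq:proj}. Center $f$ so that $\E_\QQ f=0$. Then \eqref{eq:proj} and the Cauchy--Schwarz inequality give
\[
|\E_\PP[f1_{\mathcal E}]|\le C\sqrt\delta\,\sd_\QQ f,\qquad|\E_\PP[f1_{\mathcal E}]-\PP(\mathcal E)\E_\PP f|\le\sqrt\delta\,\sd_\PP f.
\]
As $\PP(\mathcal E)\ge1/2$, the theorem follows. \qed

\medskip
It remains to justify the passage from estimation to testing in Section \ref{sec:lower}. For each column $\hat\phi$ of an estimate, let $\hat v\in\mathcal S$ maximize $\hat v^\top\hat\phi$. If $\|\hat\phi-\phi_1\|_1\le1/8$, then $\hat v^\top\phi_1\ge v^\top\phi_1-1/4=1/4$, which means $\rho(\hat v,v)\ge1/2$. For a new document, the mean of $\hat v_{X_{d1}}\hat v_{X_{d2}}$ then exceeds its known value under $\QQ$ by
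\[
\E[(\theta_{d1}+\theta_{d2})^2]\;\E[y_d^2]\;\rho(\hat v,v)^2\ge c/K.
\]
By Hoeffding's inequality, $O(K^2\log W)$ new documents of length at least two suffice to check this for all $K$ columns.

\begin{thebibliography}{99}
\bibitem{anand} A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. \emph{Algorithmica} 72, 2015.
\bibitem{agkm} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization---provably. \emph{STOC}, 2012.
\bibitem{bandeira} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem{bk} C. Bhattacharyya and R. Kannan. Near-optimal sample complexity bounds for learning latent $k$-polytopes and applications to ad-mixtures. \emph{ICML}, 2020.
\bibitem{bing} X. Bing, F. Bunea and M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. \emph{Bernoulli} 26, 2020.
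\bibitem{blei} D. Blei, A. Ng and M. Jordan. Latent Dirichlet allocation. \emph{J. Mach. Learn. Res.} 3, 2003.
\bibitem{brennan} M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
\bibitem{buhai} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{cr} D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18, 1990.
\bibitem{cw} D. Cirkovic and T. Wang. Efficient topic model estimation under heavy-tailed document lengths. arXiv:2607.24641, 2026.
\bibitem{dk} I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem{ding} Y. Ding, D. Kunisky, A. Wein and A. Bandeira. Subexponential-time alg orithms for sparse PCA. \emph{Found. Comput. Math.} 24, 2024.
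\bibitem{do} D. Do, S. Chakraborty, J. Terhorst and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441, 2025.
\bibitem{huang} Q. Huang, S. Kakade, W. Kong and G. Valiant. Recovering structured probability matrices. arXiv:1602.06586, 2016.
\bibitem{ke} Z. T. Ke and M. Wang. Using SVD for topic modeling. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{kunisky} D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.
\bibitem{lrss} J. Li, Y. Rabani, L. Schulman and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. \emph{STOC}, 2015.
\bibitem{lindsay} B. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 1983.
\bibitem{luby} M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman. Efficient erasure correcting codes. \emph{IEEE Trans. Inform. Theory} 47, 2001.
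\bibitem{nguyenho} V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741, 2026.
\bibitem{nguyen} X. Nguyen. Posterior contraction of the population polytope in finite admixture models. \emph{Bernoulli} 21, 2015.
\bibitem{rss} Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. \emph{ITCS}, 2014.
\bibitem{ss} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4, 2012.
\bibitem{tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wk} M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem{wein} A. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.
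\bibitem{xu} M. Xu, J. Wang and Y. Eldar. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191, 2025.
\end{thebibliography}

\end{document}
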